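# On Minimizing the Maximum Contact Pressure under Several Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap between a linear elastic body and a frictionless rigid obstacle is to be chosen, under a volume constraint, so that the largest contact pressure over finitely many load cases is minimal. The obstacle is either fixed or translates under prescribed forces. We show that, if the flexibility operator obeys a maximum principle and contact cannot be avoided, then some gap of the prescribed volume makes the pointwise maximum of the pressures constant almost everywhere, and every such gap is a global solution. For a translating obstacle and a continuous contact zone, the maximum principle is also necessary for this optimality criterion.

The maximum principle holds for the homogeneous isotropic half-space, and we prove it for all sufficiently small zones near any unclamped boundary point of a smooth isotropic body. On such zones, assumed connected and with boundary of zero area, the optimal gap is unique up to translation, and every local minimizer of finite cost is global. Under the maximum principle, pointwise bounds on the gap are handled by a sequence of convex quadratic programs. A plane punch under reversing misalignment is optimized explicitly.

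**Key Words.** Contact problems, optimal shape design, multiple loads, global optimality conditions, maximum principle.

## 1. Introduction

Let a linear elastic body be pressed without friction against a rigid obstacle, and suppose that the same obstacle must serve under several loads. We ask which shape gives the smallest peak pressure.

For one load, this question goes back to Conry and Seireg (Ref. 1) and Haug and Kwak (Ref. 2). Benedict and Taylor (Ref. 3) replaced the peak pressure by the equilibrium potential energy. Klarbring (Ref. 4) examined this replacement for discrete bodies under a volume constraint. He proved that both costs lead to uniform contact forces if the flexibility matrix has positive row sums, and that they can disagree otherwise. His argument rests on the fact that all nodes are in contact at the optimum, which reduces the problem to a linear program. He pointed out that this fact is lost when the gap is bounded pointwise.

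It is also lost when there are two loads, since each then has its own unknown contact set. Later work has largely been numerical. It uses methods for programs with equilibrium constraints (Refs. 5 and 6), heuristics for escaping local optima (Ref. 7), or parametrized crowning profiles (Ref. 8). Closest to this paper is the evolutionary scheme of Li, Li, Steven, and Xie (Ref. 9), which adjusts the gap at each node according to the largest stress over the load cases. That is a form of fully stressed design, a rule which in structural optimization need not give an optimum (Ref. 10). We know of no earlier theorem characterizing the global solutions of the contact problem with several loads.

Call the pointwise maximum of the pressures over the load cases their *envelope*. Our main result is the following. On a homogeneous isotropic half-space, and on sufficiently small zones of a smooth isotropic body, *a gap of the prescribed volume is optimal if and only if its envelope is constant, and exactly one such gap exists*. Here the zone is connected and has a boundary of zero area, and contact is assumed unavoidable. The loads are finite in number and otherwise arbitrary, and nothing is assumed about their contact sets. The admissible size of the zone does not depend on the loads.

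Section 2 introduces the state problem and a maximum principle for the flexibility operator, called Assumption H. Section 3 derives from it a comparison theorem for envelopes. In Section 4, designs with constant envelope are shown to exist and to be optimal, and the necessity of Assumption H is discussed. Section 5 verifies the assumption for three-dimensional bodies and proves uniqueness. Section 6 adds an upper bound on the gap. Section 7 gives an explicit solution, for which the energy criterion errs by a factor approaching two. Comments are collected in Section 8.

**Notation.** Integrals without a stated domain are over the contact zone $\Gamma$. The measure of a set $S$ is $|S|$, its indicator is $1_S$, and $q^\pm=\max(\pm q,0)$. Relations involving $L^\infty$ functions hold almost everywhere.

## 2. State Problem

The zone $\Gamma$ is a compact metric space with a finite Borel measure that is positive on nonempty open sets. It may be a piece of surface, an interval, or a finite set of nodes. A pressure $q$ produces the inward normal displacement

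$$(Aq)(x)=\int a(x,y)q(y)\,dy. \tag{1}$$

Throughout, $a$ is symmetric and bounded below, the map $x\mapsto a(x,\cdot)$ is continuous into $L^1$, and $\int qAq>0$ for $0\ne q\in L^2$. Hence $A$ is bounded on $L^2$ and compact from $L^\infty$ to $C(\Gamma)$. It maps weak\* convergent sequences to uniformly convergent ones.

The design is the gap $g\in C(\Gamma)$. Load case $k$, $1\le k\le m$, is described by the displacement $w_k\in C(\Gamma)$ toward the obstacle that would occur without contact pressure. This may include a prescribed tilt. We distinguish two cases.

**Case I.** The obstacle is fixed, as in Ref. 4. We put $\mathcal R=\{0\}$.

**Case II.** The obstacle translates and carries a given force $F_k>0$ in load case $k$. We let $\mathcal R$ be the constant functions.

A state consists of a pressure $p_k\in L^\infty$ and an approach $\delta_k\in\mathcal R$ such that

$$y_k:=w_k+\delta_k-Ap_k \tag{2}$$

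satisfies

$$y_k\le g,\qquad p_k\ge0,\qquad p_k(g-y_k)=0, \tag{3}$$

with $\int p_k=F_k$ in Case II. These are the Kuhn–Tucker conditions for the strictly convex reciprocal energy

$$\tfrac12\int pAp+\int(g-w_k)p, \tag{4}$$

so there is at most one state. If all $m$ states exist, we define the envelope and the cost by

$$\bar p(g)=\max_{1\le k\le m}p_k,\qquad J(g)=\operatorname{ess\,sup}\bar p(g).$$

If some load admits no bounded pressure, we put $J(g)=\infty$.

We call $(q,v)$ a *pair* if $q\in L^\infty$ is orthogonal to $\mathcal R$ and $v-Aq\in\mathcal R$. Pairs describe differences of states under the same load.

**Assumption H.** If $(q,v)$ is a pair, $q\ne0$, and $v\le0$ on $\{q>0\}$, then $v\le0$ on $\Gamma$.

In Case II, this says that a self-equilibrated normal load displaces the surface farthest inward at a place where it pushes. In Case I, it is the domination principle of potential theory. In that case it gives $Ar\ge0$ for $r\ge0$, as one sees by taking $q=-r$.

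## 3. Comparison of Two Designs

Assumption H is in force in this section. The first lemma adapts the classical construction of a resolvent from a maximum principle (Ref. 11). The second is a version of Kato's inequality (Ref. 12).

**Lemma 3.1.** For $\varepsilon>0$ there are symmetric operators $L_\varepsilon$ and $G_\varepsilon=I-\varepsilon L_\varepsilon$, bounded on $L^2$ and on $L^\infty$, such that:

(a) $(L_\varepsilon u,G_\varepsilon u)$ is a pair for every $u\in L^\infty$;

(b) $L_\varepsilon v=G_\varepsilon q$ for every pair $(q,v)$;

(c) $G_\varepsilon\to I$ strongly on $L^2$ as $\varepsilon\to0$;

(d) $G_\varepsilon$ preserves order.

**Proof.** Let $Q$ be the orthogonal projection onto $\mathcal R^\perp$, and put $L_\varepsilon=(QAQ+\varepsilon I)^{-1}Q$. Boundedness on $L^\infty$ follows from the Fredholm alternative. The function $t=L_\varepsilon u$ is characterized by

$$Qt=t,\qquad u-\varepsilon t-At\in\mathcal R.$$

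This gives (a). It also gives $L_\varepsilon(v+\varepsilon q)=q$ for a pair, which is (b). Statement (c) follows from the spectral theorem, since $QAQ$ is injective on $\mathcal R^\perp$.

Let $u\le0$. Then $G_\varepsilon u=u-\varepsilon t\le0$ on $\{t>0\}$. If $t\ne0$, Assumption H gives $G_\varepsilon u\le0$. If $t=0$, then $G_\varepsilon u=u$. This proves (d). □

Given finitely many pairs $(q_k,v_k)$, put $W=\max_kv_k$. A *selection* for $W$ is a function $f(x)=q_{k(x)}(x)$, where $k(x)$ is measurable and $v_{k(x)}(x)=W(x)$.

**Lemma 3.2.** Let $f$ be a selection for $W$. Then $L_\varepsilon W\le f_\varepsilon$ for certain functions $f_\varepsilon$ tending to $f$ in $L^2$, and

$$\int rW\le\int\eta f\qquad\text{for every pair }(r,\eta)\text{ with }\eta\ge0. \tag{5}$$

If $f\le0$, then $W\le0$ in Case I, while in Case II $W$ is constant and $f=0$.

**Proof.** On the set where $k(x)=k$, Lemma 3.1 gives

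$$\varepsilon L_\varepsilon W=W-G_\varepsilon W\le v_k-G_\varepsilon v_k=\varepsilon G_\varepsilon q_k.$$

Put $f_\varepsilon=G_\varepsilon q_k$ on that set. Then $f_\varepsilon\to f$, and (5) is the limit of

$$\int WG_\varepsilon r=\int\eta L_\varepsilon W\le\int\eta f_\varepsilon.$$

Let $f\le0$. In Case I, every $r\ge0$ is allowed in (5), so $W\le0$. In Case II, every $r$ of mean zero is allowed, because a constant may be added to $\eta$. Hence $W$ is constant. The pair $(0,1)$ then gives $\int f\ge0$. □

We shall compare designs $g,g'$ of finite cost satisfying

$$\bar p(g)\le\bar p(g')\quad\text{and}\quad\bar p(g')>0\qquad\text{on }\{g'>g\}. \tag{6}$$

**Theorem 3.1.** Let Assumption H hold, and let $g,g'$ have finite cost. If $\bar p(g)<\bar p(g')$ on $\{g'>g\}$, then $g'\le g$. In Case I, condition (6) suffices.

**Proof.** Assume at first only (6). Mark the states of $g'$ by primes, and put

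$$\phi=g'-g,\qquad q_k=p_k-p_k',\qquad v_k=y_k'-y_k,\qquad(q_0,v_0)=(0,0).$$

Each $(q_k,v_k)$ is a pair. For $k\ge1$ we have $v_k-\phi=(g-y_k)-(g'-y_k')$, so

$$p_k=0\quad\text{and}\quad q_k\le0\qquad\text{on }\{v_k>\phi\}. \tag{7}$$

At a point where $\phi>0$, call $k\ge1$ *critical* if $p_k'=\bar p(g')$ there. By (3) and (6), a critical index satisfies

$$v_k\ge\phi,\qquad q_k\le0. \tag{8}$$

For an index set $I$ containing $0$, write $W_I=\max_{k\in I}v_k$. We shall use the following observation.

> (S) At almost every point where $\phi\le0$ or where $I$ contains a critical index, some $k\in I$ has $v_k=W_I$ and $q_k\le0$.

Indeed, if $W_I=0$, take $k=0$. If $W_I>\max(0,\phi)$, any maximizing index will do, by (7). If $0<W_I\le\phi$, the critical index will do, by (8).

Let $W$ be the maximum over all indices $0,\dots,m$. By (8) and continuity, $\phi\le W$. By (S), $W$ has a nonpositive selection. In Case I, Lemma 3.2 completes the proof. In Case II it gives

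$$\phi\le W\equiv c\quad\text{for some }c\ge0, \tag{9}$$

and shows that every nonpositive selection for $W$ vanishes.

Now assume the strict inequality, so that critical indices have $q_k<0$, and suppose that $c>0$. On $\{\phi=c\}$ a critical index may be selected, so this set has measure zero. By (7), $q_k\le0$ on $\{v_k=c\}$. Since $k$ may be selected there, in fact $q_k=0$ there. Thus $k$ is critical at almost no point of $\{v_k=c\}$.

Choose $I\ni0$ maximal among the index sets with $W_I\not\equiv c$. It is not the full index set. On $O=\{W_I<c\}$, maximality gives $v_k=c$ for all $k\notin I$. Hence the critical indices belong to $I$ there, and (S) applies. Outside $O$ we have $W_I=c>\phi$ almost everywhere, and (7) applies.

So $W_I$ has a nonpositive selection and is constant. Therefore $O=\Gamma$, and $v_k\equiv c$ for $k\notin I$. By (7), $p_k=0$ for such $k$, which contradicts $F_k>0$. Thus $c=0$. □

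## 4. Problem (M): Minimization of the Peak Pressure

Let $V\in\mathbb R$, and let $g_0$ be either continuous or identically $-\infty$. We consider

$$\text{(M)}\qquad\min\{J(g)\mid g\in K\},\qquad K=\Big\{g\in C(\Gamma)\ \Big|\ g\ge g_0,\ \int g\le V\Big\}.$$

We assume

$$\int g_0<V\qquad\text{and, in Case I,}\qquad V<\int\max(g_0,w_1,\dots,w_m). \tag{10}$$

If (10) fails, then $K$ has at most one element or contact can be avoided altogether.

A design $g\in K$ is called *levelled* if $\int g=V$, $0<J(g)<\infty$, and

$$\bar p(g)=J(g)\qquad\text{on }\{g>g_0\}. \tag{11}$$

When $g_0=-\infty$, condition (11) says that the envelope is constant on $\Gamma$. By (3) and continuity, a levelled design satisfies

$$g=\max(g_0,y_1,\dots,y_m). \tag{12}$$

**Theorem 4.1.** Under Assumption H and (10), a levelled design exists, and every levelled design is a global solution of Problem (M).

**Proof.** Let $g'$ be levelled, and suppose that $g\in K$ has $J(g)<J(g')$. Since $\{g'>g\}\subset\{g'>g_0\}$, Theorem 3.1 gives $g'\le g$. The volume constraint then forces $g=g'$, a contradiction.

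Existence is proved in four steps. In the first three, $g_0$ is continuous.

*Step 1. Approximation.* Fix $B>0$ and $R\ge0$, with $R=0$ in Case I. Consider the triples

$$(p,\delta,\beta)\in C(\Gamma)^m\times[-R,R]^m\times[0,B],\qquad0\le p_k\le B.$$

Define $y_k$ by (2) and $g$ by (12). For a positive integer $n$, map such a triple to

$$\Big(\beta e^{n(y_k-g)},\quad\Big[\delta_k+F_k-\int p_k\Big],\quad\Big[\beta+\int g-V\Big]\Big).$$

The brackets denote projection onto $[-R,R]$ and $[0,B]$, respectively. In Case I the middle component is zero. The map is continuous and has relatively compact range. By Schauder's theorem it has a fixed point $(p^n,\delta^n,\beta^n)$.

Along a subsequence, $p^n\to p$ weak\*, $\delta^n\to\delta$, and $\beta^n\to\beta$. Then $y_k^n\to y_k$ and $g^n\to g$ uniformly, and (2) and (12) hold in the limit. We have $p_k^n\to0$ pointwise on $\{y_k<g\}$, so (3) holds. At each point of $\{g>g_0\}$ we eventually have $\max_kp_k^n=\beta^n$. Hence

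$$0\le p_k\le\beta,\qquad\sum_kp_k\ge\beta\quad\text{on }\{g>g_0\}. \tag{13}$$

The scalar fixed-point equations also pass to the limit. Thus $\int g\ge V$ if $\beta>0$, and $\int g\le V$ if $\beta<B$. In Case II, $\int p_k\le F_k$ if $\delta_k>-R$, and $\int p_k\ge F_k$ if $\delta_k<R$.

*Step 2. The artificial bounds are inactive.* Put $V_0=V-\int g_0$ and $M=\max_k\|w_k-g_0\|_\infty$. From (3),

$$0\le\int p_kAp_k=\int p_k(w_k+\delta_k-g)\le(M+\delta_k)\int p_k. \tag{14}$$

In Case I we have $g-g_0\le M$, and $M>0$ by (10). If $\beta=B$, then $|\{g>g_0\}|\ge V_0/M$. By (13) and (14), one of the functions $u=p_k/B$ then satisfies

$$0\le u\le1,\qquad\int u\ge V_0/(mM),\qquad\int uAu\le M|\Gamma|/B.$$

The first two conditions define a weak\* compact set on which $\int uAu$ is bounded away from zero. Hence $\beta<B$ if $B$ was chosen large, and so $\int g\le V$. Now $\beta=0$ would contradict (10). Thus $\beta>0$ and $\int g=V$.

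In Case II, choose $C\ge0$ such that $Au\ge-C$ and $\int Au\le C$ for all bounded $u\ge0$ with $\int u\le\max_kF_k$. Take

$$R=M+1+(V_0+C)/|\Gamma|,\qquad B>(M+R+C)\sum_kF_k/V_0.$$

If $\delta_k=-R$, then $\int p_k\ge F_k>0$, which contradicts (14). So $\int p_k\le F_k$ for all $k$. It follows that $g-g_0\le M+R+C$, and (13) gives

$$\beta\int(g-g_0)\le(M+R+C)\sum_kF_k.$$

This excludes $\beta=B$, so $\int g\le V$. Integrating $y_k\le g$ now gives $\delta_k\le R-1$. Consequently $\int p_k=F_k$, $\beta>0$, and $\int g=V$. Since $|\delta_k|<R$, we also have $\int p_k^n=F_k$ for large $n$.

*Step 3. The envelope survives the weak limit.* This is not automatic, since the pressures could oscillate. For a nonempty $I\subset\{1,\dots,m\}$, let $D_I$ be the set where $g>g_0$ and $\{k\mid y_k=g\}=I$. These sets partition $\{g>g_0\}$.

For large $n$, consider the pairs

$$(p_k-p_k^n,\ y_k^n-y_k),\qquad k\in I.$$

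Let $W^n$ be the maximum of their second components, and let $f^n$ be a selection. Then $W^n\to0$ uniformly, and we may assume that $f^n\to f$ weak\*. Apply (5) with the pair $(L_\varepsilon u,G_\varepsilon u)$, where $u\ge0$. Letting first $n\to\infty$ and then $\varepsilon\to0$, we obtain $\int uf\ge0$. Thus $f\ge0$.

Fix $x\in D_I$. The numbers $y_k(x)$, $k\in I$, are equal. So the selected index maximizes $y_k^n(x)$ over $I$, and for large $n$ this maximum is $g^n(x)$. The selected index then has $p_k^n(x)=\beta^n$. Hence

$$\limsup_nf^n\le\bar p(g)-\beta\qquad\text{on }D_I.$$

Fatou's lemma gives $0\le f\le\bar p(g)-\beta$ on $D_I$. Together with (13), this shows that $g$ is levelled.

*Step 4. No lower bound.* For large $N$, let $g^N$ be levelled for the lower bound $-N$. By optimality, $J(g^N)$ is nonincreasing in $N$. By (2) and (12), the oscillation of $g^N$ is therefore bounded independently of $N$. Since $\int g^N=V$, we have $g^N>-N$ everywhere for large $N$. Such a design is levelled for $g_0=-\infty$. □

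Every trial design now gives a lower bound for the global optimum, as well as an upper bound.

**Corollary 4.1.** In Theorem 4.1, let $g_0=-\infty$, and let $\beta^*$ be the optimal value. Every design of finite cost and volume $V$ satisfies

$$\operatorname{ess\,inf}\bar p(g)\le\beta^*\le\operatorname{ess\,sup}\bar p(g).$$

**Proof.** Let $g^*$ be levelled. If the first inequality failed, Theorem 3.1 would give $g\le g^*$. Then $g=g^*$, a contradiction. □

For a translating obstacle, Assumption H cannot be weakened.

**Theorem 4.2.** In Case II, suppose that the measure has no atoms and that Assumption H fails. Then there are finitely many loads and a design with constant envelope that is not optimal among the designs of its volume.

**Proof.** Let $(q,v)$ violate Assumption H. Put $P=\{q>0\}$ and $P^c=\Gamma\setminus P$. Both sets have positive measure. Add $\tau(|P^c|\,|P|^{-1}1_P-1_{P^c})$ to $q$, with $\tau>0$ small, change $v$ accordingly, and subtract a constant from $v$. We obtain a pair such that, for some $\theta>0$,

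$$q>0\ \text{and}\ v\le-\theta\ \text{on }P,\qquad q\le-\tau\ \text{on }P^c,\qquad S:=\{v>\theta\}\ne\varnothing.$$

Let $\beta=2\|q\|_\infty$, and partition $P$ into sets $P_2,\dots,P_m$ of positive measure. Define

$$p_1'=\beta1_{P^c},\qquad p_1=p_1'+q,\qquad v_1=v,$$

$$p_k'=\beta1_{P_k},\qquad p_k=\beta|P_k|\,|S|^{-1}1_S,\qquad v_k=A(p_k-p_k'),\qquad k\ge2.$$

If all the measures $|P_k|$ are small, then $|v_k|\le\theta$ for $k\ge2$, and $\|p_k\|_\infty<\beta$ for all $k$. Hence, for every $k$, we have $v_k\le v$ on $\{p_k>0\}$ and $v_k\ge v$ on $\{p_k'>0\}$.

Choose the loads $w_k=Ap_k'-(v-v_k)^+$ and $F_k=\int p_k'$. The design $g'=0$ has the pressures $p_k'$, with $y_k'=-(v-v_k)^+$. The design $g=-v$ has the pressures $p_k$, with $y_k=-\max(v,v_k)$. Thus $\bar p(g')\equiv\beta>J(g)$. Adding a constant to $g$ adjusts its volume without changing its cost. □

**Example 4.1.** Take a uniform cantilever beam clamped at $0$, with $\Gamma=[1,4]$. Its kernel is positive, so the analogue of the row-sum condition of Ref. 4 holds. The load $q=1_{[2,3]}-1_{[1,2]}$ produces a strictly increasing deflection, so Assumption H fails in Case II. By Theorem 4.2, the row-sum condition does not make constant envelopes optimal.

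## 5. Hertz-Type Zones and Uniqueness

By a *smooth isotropic body* we mean a bounded connected three-dimensional body with $C^\infty$ boundary and $C^\infty$ moduli $E>0$ and $-1<\nu<1/2$. It is clamped on a closed part of its boundary of positive area. A *regular zone* is the closure $\Gamma$ of a bounded connected open piece of surface $\Gamma^\circ$ whose boundary has zero area.

We use two standard facts. We write $\Psi^s$ for the pseudodifferential operators with symbols in $S^s_{1,0}$.

(F1) On the unclamped boundary of a smooth isotropic body, $A$ is a classical pseudodifferential operator of order $-1$. Its principal symbol is $\kappa/|\xi|$, where $\kappa=2(1-\nu^2)/E$. For a homogeneous half-space, $A=\kappa(-\Delta)^{-1/2}$ exactly.

(F2) If a family of operators is bounded in $\Psi^0(\mathbb R^2)$ and has uniformly bounded inverses on $L^2$, then the inverses are bounded in $\Psi^0(\mathbb R^2)$.

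Fact (F1) comes from the calculus of elliptic boundary problems (Ref. 15). The clamping contributes a smooth kernel, and the symbol is that of the half-space (Ref. 14, Proposition 2.1). This reduction was used by Schumann (Ref. 13) and by Rüland and Shi (Ref. 14) to study regularity in contact problems. Together with positivity of the strain energy, it gives the standing assumptions of Section 2. Fact (F2) follows from Beals' commutator characterization (Ref. 16).

**Theorem 5.1.** Assumption H holds, in Cases I and II:

(a) for every regular zone on a homogeneous isotropic half-space;

(b) for every regular zone in a sufficiently small neighborhood of any unclamped boundary point $x_*$ of a smooth isotropic body.

The neighborhood in (b) depends only on the body and on $x_*$.

We call the zones in (a) and (b) *Hertz-type zones*. The proof extends $A$ from the zone to the plane in such a way that the inverse has a negative kernel off the diagonal.

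**Proof.** *Step 1. Extension.* Take coordinates centered at $x_*$ and orthonormal there. Refer pressures to the coordinate area, and normalize $\kappa(x_*)=1$. These changes multiply pressures by a smooth positive factor and do not affect Assumption H. Near the origin, $A$ has a symbol $\sigma=\sigma_{-1}+\sigma'$, where $\sigma_{-1}$ is homogeneous, $\sigma_{-1}(0,\xi)=1/|\xi|$, and $\sigma'$ has order $-2$.

Magnify the coordinates by $1/\lambda$. The kernel $\lambda a(\lambda x,\lambda y)$ defines an operator $A_\lambda$ with symbol $\lambda^{-1}\sigma(\lambda x,\xi/\lambda)$. Put $A_0=(-\Delta)^{-1/2}$ and $L_0=(-\Delta)^{1/2}$. Their kernels off the diagonal are $1/(2\pi|x-y|)$ and $-1/(2\pi|x-y|^3)$. Choose a smooth cutoff $\chi$, equal to $1$ for $|x|\le1$ and supported in $|x|<2$, and set

$$T=\chi(A_\lambda-A_0)\chi,\qquad\tilde A=A_0+T.$$

The operator $\tilde A$ is symmetric and represents $A$ on every zone in the unit disk.

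We claim that $T\to0$ in $\Psi^{-1}$ as $\lambda\to0$. For $|\xi|\ge1$ and bounded $x$, the difference of the symbols of $A_\lambda$ and $A_0$ is $O(\lambda)$ in each seminorm of order $-1$. For $0<|\xi|\le2$, this difference and its $x$-derivatives tend to zero and are bounded by $C/|\xi|$. The low frequencies therefore contribute a kernel tending to zero in $C^\infty$. This proves the claim.

For the half-space, $T=0$ for every $\lambda$, and we choose $\lambda$ so that $\Gamma$ lies in the unit disk.

*Step 2. The inverse.* Let $\chi_1$ be a smooth compactly supported cutoff equal to $1$ for $|x|\le3$, and put $N=\chi_1L_0\chi_1\in\Psi^1$. By (F2),

$$T'=T(I+NT)^{-1}=T-T(I+NT)^{-1}NT$$

exists for small $\lambda$ and tends to zero in $\Psi^{-1}$. Its kernel is supported in $|x|,|y|\le2$, and $T-T'=TL_0T'=T'L_0T$. Consequently the operator

$$L=L_0-L_0T'L_0$$

satisfies

$$L1=0,\qquad L\tilde A\eta=\tilde AL\eta=\eta,\qquad\int_{\mathbb R^2}L\eta=0,\qquad\eta\in C_c^\infty. \tag{15}$$

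The operator $NT'N$ tends to zero in $\Psi^1$. Its kernel off the diagonal is therefore $o(1)|x-y|^{-3}$, uniformly. The other terms of $L_0T'L_0$ contain a factor $(1-\chi_1)L_0$ acting on functions supported in $|y|\le2$, or the transpose of this factor. The kernel of this factor and all its $y$-derivatives are $O((1+|x|)^{-3})$. These terms thus have kernels bounded by

$$o(1)(1+|x|)^{-3}(1+|y|)^{-3}\le o(1)|x-y|^{-3}.$$

For small $\lambda$, now fixed, the kernel of $L$ off the diagonal is therefore $-j(x,y)$, where

$$\frac1{4\pi|x-y|^3}\le j(x,y)\le\frac1{\pi|x-y|^3}. \tag{16}$$

*Step 3. The maximum principle.* Let $t\in C_c^\infty$. The function $u=\tilde At$ is smooth and vanishes at infinity. Suppose that it has a positive maximum at $x_0$. Then $u-u(x_0)$ vanishes to second order at $x_0$, so it is a limit in $C^{1,1/2}$ of its products with cutoffs vanishing near $x_0$. The operator $L$ is continuous from bounded $C^{1,1/2}$ functions to bounded continuous functions. Hence

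$$t(x_0)=Lu(x_0)=\int_{\mathbb R^2}j(x_0,y)\big(u(x_0)-u(y)\big)\,dy>0.$$

For $t\in L^\infty(\Gamma)$, apply this to mollifications of $t$. Their potentials converge uniformly, and their positivity sets lie in shrinking neighborhoods of $\operatorname{supp}t^+$. We obtain

$$\sup_{\mathbb R^2}\tilde At=\max_{\operatorname{supp}t^+}\tilde At \tag{17}$$

whenever the left side is positive. In particular, $t^+\ne0$ in that event. This proves Assumption H in Case I.

Now let $t\ne0$ and $\int t=0$. If the right side of (17) were negative, it would remain negative for $t+\tau t^+$ with small $\tau>0$. But this function has positive integral, so its potential is positive for large $|x|$. That contradicts the case already proved. So the right side is nonnegative, and (17) holds for every such $t$. This proves Assumption H in Case II. □

In the next lemma, and in its applications, we keep these coordinates and their area measure.

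**Lemma 5.1.** On a Hertz-type zone in Case II, let $W=\max_kv_k$ have a selection $f$, and let $W\le c$ for a constant $c$. Then

$$\int(c-W)L\eta\ge-\int f\eta,\qquad0\le\eta\in C_c^\infty(\Gamma^\circ).$$

**Proof.** Put $t=L_\varepsilon W$. By Lemma 3.1, $G_\varepsilon W=At+b\le c$ on $\Gamma$, with $b$ constant. By (17), $\tilde At+b\le c$ on the whole plane. Since $L\eta\le0$ outside $\Gamma$, Lemma 3.2 and (15) give

$$\int f_\varepsilon\eta\ge\int t\eta=\int_{\mathbb R^2}(\tilde At+b-c)L\eta\ge\int(G_\varepsilon W-c)L\eta.$$

Let $\varepsilon\to0$. □

**Theorem 5.2.** On a Hertz-type zone in Case II, let $g,g'$ have finite cost and satisfy (6). Then $g'\le g$, or $g'-g$ is a positive constant.

**Proof.** We use the notation of the proof of Theorem 3.1, up to (9). Suppose that $c>0$ and that $Z=\{\phi=c\}$ is not all of $\Gamma$. Put

$$I=\{k\mid v_k\not\equiv c\},\qquad h=c-W_I\ge0.$$

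If $k\notin I$, then $\int q_kAq_k=0$, so $q_k=0$. By (7), $p_k'=p_k=0$ outside $Z$. Hence all critical indices belong to $I$ outside $Z$. There we have $W_I\ge\phi$, and (S) gives a selection that is nonpositive. By Lemma 5.1,

$$\int hL\eta\ge0,\qquad0\le\eta\in C_c^\infty(\Gamma^\circ\setminus Z). \tag{18}$$

We first show that $h\not\equiv0$. Otherwise, the finitely many closed sets $\{v_k=c\}$, $k\in I$, cover $\Gamma$. One of them contains a disk $D\subset\Gamma^\circ\setminus Z$, and $q_k\le0$ on $D$ by (7). Apply Lemma 5.1 to this single pair and a nonzero $\eta\ge0$ supported in $D$. Since $L\eta<0$ outside $D$, we get $v_k\equiv c$, contrary to $k\in I$.

It follows from (9) that some index $k$ lies outside $I$. Its pressure is carried by $Z$, so $|Z|>0$ and $Z$ meets $\Gamma^\circ$. Since $\Gamma^\circ$ is connected, there is an open disk $D\subset\Gamma^\circ\setminus Z$ with a boundary point $x_0\in Z$. As $W_I\ge\phi$ in $D$, we have $h(x_0)=0$. Put

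$$\Theta(\rho)=\int_{\Gamma\cap\{|x-x_0|\ge\rho\}}h(x)\,|x-x_0|^{-3}\,dx.$$

This is positive for small $\rho$. Operators of order $-1$ map bounded functions into $C^\alpha$ for every $0<\alpha<1$. Hence $h(x)\le C_\alpha|x-x_0|^\alpha$, and

$$\Theta(\rho)\le C_\alpha'\rho^{\alpha-1},\qquad0<\alpha<1. \tag{19}$$

For small $\rho$, the set $D\cap\{\rho/2<|x-x_0|<\rho\}$ contains a disk $D_\rho$ of radius $\rho/4$. Let $\eta$ be a fixed nonnegative bump function of height one, rescaled to $D_\rho$. Since $L$ has order one, $L\eta\le C/\rho$ in $D_\rho$. By (16), $L\eta\le0$ outside $D_\rho$, and

$$L\eta(x)\le-c_1\rho^2|x-x_0|^{-3}\qquad\text{for }|x-x_0|\ge\rho.$$

The positive constants $C,c_1$ do not depend on $\rho$. Now (18) gives

$$c_1\rho^2\Theta(\rho)\le C\rho^{-1}\int_{D_\rho}h\le C\rho^2\big(\Theta(\rho/2)-\Theta(\rho)\big).$$

Thus $\Theta(\rho/2)\ge(1+c_1/C)\Theta(\rho)$ for all small $\rho$. Iteration contradicts (19) when $2^{1-\alpha}<1+c_1/C$. □

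We can now state the main result in full.

**Theorem 5.3.** Let $\Gamma$ be a Hertz-type zone, and let (10) hold. Then, for any finite family of loads:

(i) there is exactly one levelled design $g^*$, and it solves Problem (M);

(ii) every solution equals $g^*$ in Case I, and differs from $g^*$ by a constant in Case II;

(iii) every local minimizer of $J$ in $K$, with respect to the uniform norm, that has finite cost is a global solution.

In Case I, the same conclusions hold for any zone satisfying Assumption H.

**Proof.** Theorems 4.1 and 5.1 give a levelled solution $g^*$. If $g$ is any solution, then (6) holds with $g'=g^*$. By Theorems 3.1 and 5.2, either $g^*\le g$, or we are in Case II and $g^*-g$ is a positive constant. In the first event, the volume constraint gives $g=g^*$. This proves (i) and (ii).

Let $g$ be a local minimizer of finite cost. For $t>0$, let $K^t\subset K$ be the feasible set defined by

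$$g_0^t=\max(g_0,g-t),\qquad V^t=\min\Big(V,\ t+\int g\Big).$$

These data satisfy (10), and $g\in K^t$. The levelled design $g^t$ for $K^t$ therefore has $J(g^t)\le J(g)$. By (12), the functions $g^t$ are equicontinuous. They converge to $g$ in $L^1$ as $t\to0$, and hence uniformly. For small $t$, local minimality then shows that $g$ is optimal in $K^t$.

By the first paragraph, there are two possibilities. If $g=g^t$, then $\int g=V^t$, which forces $\int g=V$. Also $\{g>g_0^t\}=\{g>g_0\}$, so $g$ is levelled for $K$ and is optimal. Otherwise we are in Case II, and $g^t-g$ is a positive constant. Then $g^t>g_0^t$ everywhere, so $\bar p(g)$ is constant. By Theorem 4.1 and translation invariance, $g$ minimizes $J$ over all designs. □

## 6. Two-Sided Design Constraints

Let $g_0$ and $g_1$ be continuous, and replace $K$ by

$$K_1=\Big\{g\ \Big|\ g_0\le g\le g_1,\ \int g\le V\Big\}.$$

This is the constraint of Section 6 of Ref. 4. Fix $\beta\ge0$, and put

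$$S_\beta=\{g\ge g_0\mid J(g)\le\beta\}.$$

In Case II we assume $\beta|\Gamma|\ge\max_kF_k$, since otherwise $S_\beta$ is empty.

For $h\in C(\Gamma)$, let $p$ solve the convex quadratic program

$$\min\Big\{\tfrac12\int pAp+\int(h-w_k)p\ \Big|\ 0\le p\le\beta\Big\}, \tag{20}$$

with the added constraint $\int p=F_k$ in Case II. In Case I put $\delta=0$. In Case II let $\delta$ be the essential supremum of $h+Ap-w_k$ on $\{p>0\}$. Define

$$y=w_k+\delta-Ap,\qquad\mathcal T_kh=\max(h,y).$$

Mechanically, load $k$ is applied with the pressure capped at $\beta$, and the overlapping material is removed. The next result is akin to the least-element theorems of complementarity theory (Ref. 17), and to the shakedown of surface profiles studied by Kapoor and Johnson (Ref. 18).

**Theorem 6.1.** Let Assumption H hold. Put $h^0=g_0$ and $h^{n+1}=\mathcal T_{k_n}h^n$, where each load occurs infinitely often.

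(i) If $S_\beta$ is nonempty, it has a pointwise least element $g_\beta$, and $h^n\to g_\beta$ uniformly, whatever the order of the loads. Otherwise $h^n\to\infty$ uniformly.

(ii) If $K_1$ contains a design of finite cost, then $\min_{K_1}J$ is the smallest $\beta$ for which $g_\beta$ exists and belongs to $K_1$. The corresponding $g_\beta$ is a global solution.

**Proof.** The optimality conditions of (20) give $y\ge h$ on $\{p>0\}$ and $y\le h$ on $\{p<\beta\}$. Hence $p$ is the pressure of $\mathcal T_kh$ under load $k$.

Let $g\ge h$ have a state $(p',\delta')$ under load $k$, with $p'\le\beta$. Then $(p'-p,\,y-y')$ is a pair, and $y\le h\le g=y'$ on $\{p'>p\}$. If $p'\ne p$, Assumption H gives $y\le y'$. If $p'=p$, the definition of $\delta$ gives $\delta\le\delta'$, with the same result. Thus $\mathcal T_kh\le g$. By induction, the increasing sequence $h^n$ lies below every element of $S_\beta$.

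Each $h^n$ is the maximum of $g_0$ and of functions $w_k+\delta-Ap$ with $0\le p\le\beta$. The sequence is therefore equicontinuous and has bounded oscillation. It either converges uniformly or tends uniformly to infinity.

Conditions (2) and (3) are preserved under uniform convergence of the gaps and weak\* convergence of the pressures. Here the approaches remain bounded, because in Case II contact occurs somewhere. A finite limit thus belongs to $S_\beta$, which proves (i).

The set $K_1$ meets $S_\beta$ exactly when $g_\beta$ exists and lies in $K_1$. As $\beta$ decreases to $\inf_{K_1}J$, the functions $g_\beta$ increase, are equicontinuous, and stay below $g_1$. By the same closedness property, their limit attains the infimum. This proves (ii). □

The optimal value can thus be found by bisection in $\beta$. For a fixed obstacle, Assumption H is again exact.

**Theorem 6.2.** In Case I, if Assumption H fails, then there are a single load, a bound $g_0$, and a number $\beta$ for which $S_\beta$ is nonempty and has no least element.

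**Proof.** Let $v=Aq\le0$ on $\{q>0\}$, with $v^+\ne0$. Put

$$\beta=\|q\|_\infty,\qquad p=\beta-q^+,\qquad w_1=Ap,\qquad g_0=-v^+.$$

The designs $0$ and $-v$ have the pressures $p$ and $\beta-q^-$, so both lie in $S_\beta$. A least element would have to be their minimum $g_0$.

Suppose that $g_0$ has a pressure $p+t\le\beta$. By (3), $At\ge v^+$, with equality on $\{t>0\}$. Since $t\le q^+$, we have $v^+=0$ on that set. Hence $\int tAt\le0$. This gives $t=0$ and $v^+=0$, a contradiction. □

## 7. Comparison with the Energy Criterion

**Example 7.1.** A punch over $\Gamma=[-1,1]$ is pressed into a half-plane by a force $F$. It may be tilted by either of the angles $\pm\theta$, with $\theta>0$. This is Case II, with

$$a(x,y)=\frac\kappa\pi\log\frac2{|x-y|},\qquad w_1=\theta x,\qquad w_2=-\theta x,\qquad F_1=F_2=F.$$

Assumption H holds. Indeed, the logarithmic potential of a bounded $q$ of mean zero is continuous on the Riemann sphere and subharmonic off $\operatorname{supp}q^+$.

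For $\beta>0$, put $b=\operatorname{sech}(\pi\theta/(\kappa\beta))$ and

$$q_\beta(x)=\frac{2\beta}\pi\int_{\max(b,|x|)}^1\frac{x}{\sqrt{t^2-x^2}}\,\frac{dt}{t\sqrt{1-t^2}}.$$

This function is known from the critical-state model of a superconducting strip (Ref. 20). The integral from $|x|$ to $1$ equals $(\pi/2)\operatorname{sign}x$. Hence $q_\beta$ has the sign of $x$, and $|q_\beta|\le\beta$, with equality for $|x|\ge b$. Changing the order of integration gives

$$\int_0^1q_\beta\,dx=(2\beta/\pi)\arccos b.$$

The tilted-punch pressure $x/\sqrt{t^2-x^2}$ on $(-t,t)$ produces the displacement

$$\kappa\Big(x-\operatorname{sign}x\,\sqrt{(x^2-t^2)^+}\Big);$$

see Ref. 19. By superposition and the choice of $b$, the function $2\theta x-Aq_\beta$ vanishes for $|x|\le b$ and has the sign of $x$ elsewhere.

Now take

$$p_1=\beta-q_\beta^-,\qquad p_2=\beta-q_\beta^+,\qquad g=\max(\theta x-Ap_1,\ -\theta x-Ap_2). \tag{21}$$

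With $\delta_1=\delta_2=0$, we have $y_1-y_2=2\theta x-Aq_\beta$, so (3) holds for both loads. The envelope equals $\beta$. Both resultants equal $F$ precisely when

$$F=2\beta\Big(1-\frac1\pi\arctan\sinh\frac{\pi\theta}{\kappa\beta}\Big). \tag{22}$$

The right side increases strictly from $0$ to $\infty$, so (22) has one root $\beta^*$. By Theorem 4.1, the profile (21) with $\beta=\beta^*$ is globally optimal. We have $F/2<\beta^*<F$, and $\beta^*=F/2+\theta/\kappa+O(\theta^3)$ as $\theta\to0$.

The energy criterion, extended to two loads, maximizes the sum of the equilibrium values of (4) at a given volume. Consider the pressures $(F\pm q_F)/2$. As above, they are the states of the gap given by the last formula in (21), which we translate to the given volume.

Their sum is constant, so they give the same total value of (4) for every gap of that volume. The equilibrium total for any such gap is at most this value, with equality only if its pressures are the same. Hence every energy-optimal gap has these pressures. Its peak pressure is $F$ for every $\theta>0$. As the misalignment tends to zero, the energy criterion therefore gives a peak approaching twice the optimal one.

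## 8. Conclusions and Comments

Uniform pressure is the one-load case of a more general optimality condition, namely a uniform envelope. Under Assumption H, this condition can be met and guarantees a global minimum, although the problem is nonconvex. On Hertz-type zones, it characterizes the optimum completely.

In Case II, a translation was taken to change the gap by a constant. On a curved zone, let the direction of translation make a cosine $\gamma(x)>0$ with the normal. One then divides gaps and displacements by $\gamma$, multiplies the measure by $\gamma$, and divides the kernel by $\gamma(x)\gamma(y)$. The pressures, the volume, and the proofs are unchanged. Contact between two smooth isotropic bodies is covered by adding their flexibility operators.

Several matters are left open. The proof of Theorem 5.1 gives no numerical value for the size of the zone. A finite-element flexibility matrix need not inherit Assumption H and must be checked separately. Friction, and obstacles that rotate freely under prescribed moments, are not treated.
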